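\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Worst-case Performance of Queues and Networks under the Effective Bandwidth of Long Memory FBM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic network calculus analyzes fractional Brownian motion (fBm) through its effective bandwidth. In this way Rizk and Fidler bounded the probability that the backlog exceeds $b$ by a term of order $b^{2-H}\varepsilon_a(b)$, where $\varepsilon_a$ is the classical Weibull estimate and $H\in(\frac12,1)$ is the Hurst parameter. We determine how far any bound that uses only this information can be improved. In discrete time and for $b\to\infty$, the largest overflow probability of a stationary source whose effective bandwidth is at most that of fBm is asymptotic to an explicit constant times $b^{\kappa}\varepsilon_a(b)$, where $\kappa=\min\{H,(1-H)(2-H)/H\}$. In particular, the plain sum of Chernoff bounds is asymptotically optimal if and only if $H<\frac23$. If arrivals must be non-negative, then $\kappa=1-H$. The extremal sources are not Gaussian. For a constant rate flow that receives the leftover service of a fixed number $n$ of servers with arbitrarily dependent cross traffic of this kind, the end-to-end backlog exceeds $nb$ with worst-case probability $\Theta\bigl(b^{(2-1/n)\kappa}\varepsilon_a(b)\bigr)$.
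\end{abstract}

\section{Introduction}
\label{sec:intro}
A statistical performance guarantee is computed from a description of the traffic, and it holds for every source that fits the description. A widely used description is the effective bandwidth \cite{kelly,chang}, which limits the moment generating function of the arrivals in each interval. The standard way of turning it into a guarantee applies Chernoff's bound to each interval and sums the results by Boole's inequality. For particular sources this can overestimate the overflow probability by orders of magnitude, and the loss is commonly attributed to the use of Boole's inequality for correlated events \cite{sharp,polyexp}. A comparison with one source does not reveal, however, whether a better analysis could remove the loss or whether the description makes it unavoidable.

The question is of special interest for traffic with long-range dependence \cite{leland}, where the events in the sum are strongly correlated. The standard model is fractional Brownian motion (fBm) with Hurst parameter $H\in(\frac12,1)$, and the standard estimate of the probability that its backlog exceeds $b$ is a Weibull function $\varepsilon_a(b)$ \cite{norros,duffield}. Rizk and Fidler \cite{rf} proved a rigorous bound of order $b^{2-H}\varepsilon_a$ and built an end-to-end analysis on it. Their proof uses only stationarity and the effective bandwidth. For fBm itself the overflow probability is $o(\varepsilon_a)$ \cite{narayan,hp}.

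We find exactly how much of this gap can be closed without further information on the source. Among all stationary discrete time sources whose effective bandwidth is at most that of fBm, the largest overflow probability is asymptotic to an explicit constant times $b^\kappa\varepsilon_a$ as $b\to\infty$, where
\begin{equation}
\kappa=\begin{cases} H, & \frac12<H\le\frac23,\\[2pt] (1-H)(2-H)/H, & \frac23\le H<1.\end{cases}
\label{eq:kappa}
\end{equation}
For $H<\frac23$ the sum of Chernoff bounds cannot be improved even by a constant factor. For $H>\frac23$ the effective bandwidth forces violations to occur in long clusters, and we prove a bound that gains a power of $b$. If negative arrivals are excluded, we obtain $\kappa=1-H$, again with the exact constant. In each case one ergodic source attains the worst case along a sequence of buffer sizes. For a constant rate flow that receives the leftover service of a fixed number $n$ of servers with arbitrarily dependent cross traffic, the exponent becomes $(2-1/n)\kappa$. Our extremal sources are not Gaussian. The lower bounds therefore limit every analysis that rests on the effective bandwidth bound, but they are not lower bounds for fBm itself.

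Sect.~\ref{sec:related} introduces the model and reviews known bounds. Sect.~\ref{sec:upper} proves the upper bound, and Sect.~\ref{sec:lower} constructs sources that match it. Sect.~\ref{sec:e2e} treats servers in series, and Sect.~\ref{sec:concl} concludes. Three elementary estimates are collected in the appendix.

\section{Related Work on Overflow Bounds}
\label{sec:related}
Time is slotted, as in \cite{rf}. A source is a stationary sequence of integrable arrivals per slot, and $A(s,t)$ denotes its arrivals in $[s,t)$. For a rate $\lambda>0$ we write $X(s,t)=A(s,t)-\lambda(t-s)$ and $X(t,s)=-X(s,t)$. The effective bandwidth of the source is at most that of fBm with parameters $\lambda$, $\sigma$, $H$ if
\begin{equation}
\EE\bigl[e^{\xi X(s,t)}\bigr]\le \exp\Bigl(\tfrac12\xi^2\sigma^2(t-s)^{2H}\Bigr)
\label{eq:mgf}
\end{equation}
for all $s\le t$ and $\xi>0$. At a server with capacity $C$ and spare capacity $c=C-\lambda>0$ the steady state backlog is
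\begin{equation*}
B=\sup_{t\ge0}\{X(-t,0)-ct\}.
\end{equation*}
Given a level $b>0$, let
\begin{equation*}
L(t)=b+ct,\quad u_t=\frac{L(t)}{\sigma t^H},\quad \theta_t=\frac{L(t)}{\sigma^2t^{2H}},
\end{equation*}
and let $Y(s,t)=X(s,t)-L(t-s)$. Then $B>b$ means that $Y(-t,0)>0$ for some $t\ge1$. From (\ref{eq:mgf}) we have
\begin{equation}
\EE\bigl[e^{\theta_tY(s,s+t)}\bigr]\le e^{-u_t^2/2},
\label{eq:chernoff}
\end{equation}
so that the inequalities of Chernoff and Boole give
\begin{equation}
\PP[B>b]\le U:=\sum_{t\ge1}e^{-u_t^2/2}.
\label{eq:U}
\end{equation}
Over real $t>0$ the function $u_t$ has its minimum $u$ at $\tau$, where
\begin{equation*}
\tau=\frac{Hb}{(1-H)c},\qquad u=\frac{c\,\tau^{1-H}}{H\sigma}.
\end{equation*}
Keeping only this term yields the Weibull estimate
\begin{equation*}
\varepsilon_a=\varepsilon_a(b)=e^{-u^2/2}
\end{equation*}
of Norros \cite{norros} and of Duffield and O'Connell \cite{duffield}.

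The Gamma bound \cite[Th.~2]{rf} is a closed form upper estimate of (\ref{eq:U}). With the slack parameter recommended there it has the order $u\tau\varepsilon_a$, that is $b^{2-H}\varepsilon_a$. For fBm in continuous time the overflow probability is asymptotic to a constant times $u^{1/H-2}\varepsilon_a$ \cite{narayan,hp}, and non-asymptotic bounds follow from Slepian's inequality, see \cite{bdm}. These results use the joint Gaussian law. For non-negative traffic one can thin out the sum (\ref{eq:U}) by sampling time on a grid, as Liebeherr, Burchard, and Ciucu do for self-similar envelopes \cite{lbc}. In that case a suitable grid already gives the order of our single server upper bound, and our contribution is the constant and the matching source.

Lower bounds in the stochastic network calculus have mostly concerned the growth of delays with the path length \cite{superlinear,lbc}. We keep the path length fixed and study the violation probability. Boole's inequality is known to be attained if only the marginal distributions of the variables under a maximum are prescribed \cite{lairobbins}, and worst-case couplings for last passage times are studied in \cite{meilijson}. Our problem differs in that (\ref{eq:mgf}) also constrains the difference of any two of the variables $X(-t,0)$.

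We borrow two general ideas. Dividing an expected number of exceedances by the size of a cluster is the basis of the clumping heuristic \cite{aldous}. Randomly translated deterministic functions are a classical source of extremal processes under increment conditions, see \cite{talagrand}. To our knowledge, neither the worst case under (\ref{eq:mgf}) nor its change at $H=\frac23$ has been determined before.

\section{Cluster Bound for Sample Paths}
\label{sec:upper}
In this section we show that the sum (\ref{eq:U}) counts each overflow several times, whatever the source, and we divide out this multiplicity.

\subsection{Traffic Classes and Time Scales}
We treat three classes of sources together:
\begin{itemize}
\item $\cA_1$: (\ref{eq:mgf}) holds for all $\xi>0$;
\item $\cA_2$: (\ref{eq:mgf}) holds for all real $\xi$;
\item $\cA_+$: (\ref{eq:mgf}) holds for all $\xi>0$ and arrivals are non-negative.
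\end{itemize}
The proof of the Gamma bound applies to $\cA_1$. The class $\cA_2$ still contains fBm and also limits downward fluctuations to those of fBm. The class $\cA_+$ describes physical traffic.

From now on data are measured in units of $\sigma$, so that $\sigma=1$. Asymptotic notation refers to $b\to\infty$ with $H\in(\frac12,1)$, $\lambda$, and $c$ fixed. The symbol $\gamma$ denotes a positive constant that does not depend on $b$ and may change from line to line. Let
\begin{equation*}
\theta=\theta_\tau=\frac{u^2}{L(\tau)},\qquad w=\frac{\tau}{u},\qquad \zeta=\theta u=\frac{u^2}{\tau^H}.
\end{equation*}
The quantities $\tau$, $u$, $w$, $\theta$, $\zeta$ are constant multiples of $b$, $b^{1-H}$, $b^H$, $b^{1-2H}$, $b^{2-3H}$, respectively. We will use
\begin{equation}
L(\tau)=\frac{c\tau}{H},\qquad cw^{1-H}=Hu^H,\qquad \frac{d}{db}\frac{u^2}{2}=\theta .
\label{eq:ident}
\end{equation}
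The number of terms that matter in (\ref{eq:U}) is of order $w$. Precisely, Lem.~\ref{lem:laplace} in the appendix gives
\begin{equation}
U\sim K_H\,w\,\varepsilon_a,\qquad K_H=\sqrt{\frac{2\pi}{H(1-H)}}.
\label{eq:Uasym}
\end{equation}
The multiplicity will turn out to be
\begin{equation}
D=\begin{cases}
1+j\sum_{k\ge1}e^{-\zeta k^H} & \text{for }\cA_j,\ j=1,2,\\[2pt]
1/(\theta(c+\lambda)) & \text{for }\cA_+.
\end{cases}
\label{eq:D}
\end{equation}
We define $\kappa$ by (\ref{eq:kappa}) for $\cA_1$ and $\cA_2$, and as $1-H$ for $\cA_+$. By Lem.~\ref{lem:D} the ratio $N=w/D$ is asymptotic to a positive constant times $b^\kappa$.

\subsection{Backlog Bound}
We first limit how fast a source can move during a rare event. For $y>0$ let $d_y(k)=yk^H$ if $k\ge0$. If $k<0$ let
\begin{equation*}
d_y(k)=\begin{cases}\infty&\text{for }\cA_1,\\ y|k|^H&\text{for }\cA_2,\\ \lambda|k|&\text{for }\cA_+.\end{cases}
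\end{equation*}
In all cases we put $\psi_y(k)=d_y(k)-ck$.

\begin{lem}[\textbf{Conditional Increments}]
\label{lem:cond}
Consider a source in one of the three classes and an event $F$ with $\PP[F]\ge e^{-y^2/2}$. Then $\EE[X(s,s+k)\mid F]\le d_y(k)$ for all integers $s,k$.
\end{lem}
\begin{proof}
For $k>0$ Jensen's inequality and (\ref{eq:mgf}) give
\begin{equation*}
e^{\xi\EE[X(s,s+k)\mid F]}\le\frac{\EE[e^{\xi X(s,s+k)}]}{\PP[F]}\le e^{(\xi^2k^{2H}+y^2)/2},
\end{equation*}
and we choose $\xi=y/k^H$. For $k<0$ the same argument applies in $\cA_2$, and in $\cA_+$ the bound holds on every sample path. The remaining cases are trivial.
\end{proof}

\begin{thm}[\textbf{Cluster Bound}]
\label{thm:upper}
Consider a source in one of the three classes. For every $b>0$, $y>0$, and finite non-empty set $I$ of positive integers,
\begin{equation*}
\PP[B>b]\le \frac{U}{\min_{t\in I}D_t}+|I|\,e^{-y^2/2}+\sum_{t\notin I}e^{-u_t^2/2},
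\end{equation*}
where $D_t=\sum_{k=-\infty}^{t-1}e^{-\theta_{t-k}\psi_y(k)}$. For $y=u+1$ and
\begin{equation}
I=\{t:|t-\tau|\le w\sqrt u\}
\label{eq:I}
\end{equation}
the right hand side is at most $(1+o(1))\,U/D$.
\end{thm}
\begin{proof}
The last term covers violations $Y(-t,0)>0$ with $t\notin I$. For $t\in I$ let $F_t$ be the event that $t$ is the smallest element of $I$ with $Y(-t,0)>0$. These events are disjoint. Those with $\PP[F_t]<e^{-y^2/2}$ are covered by the second term.

Consider any other $F_t$. On this event
\begin{equation*}
Y(-t+k,0)> ck-X(-t,-t+k)\quad\text{for all }k<t.
\end{equation*}
Jensen's inequality and Lem.~\ref{lem:cond} imply that
\begin{equation*}
\EE\bigl[e^{\theta_{t-k}Y(-t+k,0)}\bigm|F_t\bigr]\ge e^{-\theta_{t-k}\psi_y(k)}.
\end{equation*}
Hence $Z=\sum_{\ell\ge1}e^{\theta_\ell Y(-\ell,0)}$ satisfies $\EE[Z\mid F_t]\ge D_t$. By (\ref{eq:chernoff}) we have $\EE[Z]\le U$. The probabilities of these $F_t$ therefore sum to at most $U/\min_{t\in I}D_t$.

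For the stated choice of $y$ and $I$ the second term is $\mathcal O(\tau e^{-u}\varepsilon_a)=o(\varepsilon_a)$. The third term is $o(\varepsilon_a)$ by Lem.~\ref{lem:laplace}. Both are negligible compared to $U/D\sim K_HN\varepsilon_a$. Finally, $\theta_{t-k}\sim\theta$ uniformly in $t\in I$ and $|k|\le w$, so Lem.~\ref{lem:D} gives $\min_{t\in I}D_t\ge(1-o(1))D$.
\end{proof}

\section{Worst-case Sources}
\label{sec:lower}
The proof of Th.~\ref{thm:upper} suggests what an extremal source has to do. An overflow should begin as abruptly as Lem.~\ref{lem:cond} permits, so that few starting times contribute to $Z$. The backlog should then stay at the level $b$ for a long time. The difficulty is to satisfy (\ref{eq:mgf}) for all intervals and all $\xi$ without losing a constant factor.

\subsection{Burst Construction}
Fix $M>0$, let $1\le m\le w$ be an integer, and put $y=u-2u^H$ and $d=d_y$. A burst has an integer rise time $T$ with $|T-\tau|\le Mw$ and a plateau $\{T,\dots,T+m-1\}$. Let $\bar t$ be the point of the plateau closest to $t$, and let $h=L(T)/2$. The burst is the function $g=g_+-g_-$ on the integers with
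\begin{align*}
g_-(t)&=[\,h-d(t)\,]_+,\\
g_+(t)&=[\,L(\bar t)-h-d(\bar t-t)\,]_+,
\end{align*}
where $[x]_+=\max\{x,0\}$. It describes the deviation of the cumulative arrivals from their mean, with a sharp dip at $t=0$ followed by a peak that carries the plateau.

For Sect.~\ref{sec:e2e} we also need a variant in $\cA_+$, the \emph{linear burst}, in which $d(k)=kL(T)/T$ for $k\ge0$. In both variants $d$ is concave and increasing on $[0,\infty)$. For large $b$ we have $h/(T/2)^H=2^{H-1}u_T\le y$, which implies
\begin{equation}
d(T/2)\ge h,\qquad \min\{d(k),h\}\le yk^H\ \text{ for }k\ge0.
\label{eq:rise}
\end{equation}
Thus $g_-$ vanishes for $t\ge T/2$ and $g_+$ vanishes for $t\le T/2$, so that
\begin{equation}
g(t)-g(0)=b+ct\quad\text{on the plateau.}
\label{eq:plateau}
\end{equation}
The support of $g$ lies in an interval of length $\mathcal O(\tau)$, and $|g|\le L(\tau)=u\tau^H$.

To obtain a source, cut time into frames of length $\Lambda=\mathcal O(\tau)$ with a uniformly random phase. Independently of the phase and of all other frames, each frame holds one burst of rise time $T$ with probability $\nu_T\Lambda$, and it is empty with the remaining probability. The position of the burst in its frame may depend on $T$. We take $\Lambda$ large enough to keep the support at least $64\tau$ away from both ends of the frame. Let $G$ be the sum of the translated bursts and set
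\begin{equation*}
X(s,t)=G(t)-G(s).
\end{equation*}
This source is stationary and ergodic with mean rate $\lambda$. Any given time is the origin of a burst of rise time $T$ with probability $\nu_T$. In the case of $\cA_+$ the function $G$ falls by at most $\lambda$ per slot, so the arrivals are non-negative.

\begin{lem}[\textbf{Admissible Burst Rates}]
\label{lem:burst}
Fix $\delta\in(0,1)$ and assume that for all $T$
\begin{equation}
\nu_T\le\frac{1-\delta}{D(m+D)}\,\min_{T\le t<T+m}e^{-u_t^2/2}.
\label{eq:rates}
\end{equation}
Then for large $b$ the source belongs to the class under consideration. In $\cA_+$ the same holds for linear bursts if $1-\delta$ is a sufficiently small constant.
\end{lem}
\begin{proof}
For $\ell\ge1$ let $V=(G(\ell)-G(0))/\ell^H$, which has mean zero. By Lem.~\ref{lem:rho} it suffices to prove $\EE[\rho(V)]\le1$, and for $\cA_2$ also $\EE[\rho(-V)]\le1$, where $\rho$ is the function defined there. All estimates below are uniform in $\ell$.

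\emph{Harmless outcomes.} We have $V=0$ unless $0$ or $\ell$ lies in an occupied frame, which has probability $\mathcal O(\tau w\varepsilon_a)$. Also $|V|=\mathcal O(b)$. Hence outcomes with $V\le u-\gamma$ contribute at most
\begin{equation*}
\mathcal O\bigl(\tau w\,\varepsilon_a\,e^{(u-\gamma)^2/2}\bigr)=o(1)
\end{equation*}
to $\EE[\rho(V)]$. We call such outcomes harmless. If $0$ and $\ell$ lie in different frames and $V\ne0$, then $\ell\ge64\tau$ and $|V|\le u/4$, which is harmless. It remains to consider $V=(g(t)-g(s))/\ell^H$ for two positions $s$ and $t=s+\ell$ relative to one burst.

\emph{Increments of the dip or the peak alone.} If $g_-(s)=0$ then $g(t)-g(s)\le g_+(t)-g_+(s)$. If $g_+(t)=0$ then $g(t)-g(s)\le g_-(s)-g_-(t)$. Since $\min\{d,h\}$ is subadditive on $[0,\infty)$, in both cases
\begin{equation*}
g(t)-g(s)\le\min\{d(\ell),h\}+c\min\{\ell,m\}.
\end{equation*}
By (\ref{eq:rise}) and (\ref{eq:ident}) this gives $V\le y+cw^{1-H}\le u-u^H$, which is harmless.

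\emph{Increments from the dip to the peak.} Now let $g_-(s)>0$ and $g_+(t)>0$, and write $k=\bar t-t$. Then
\begin{equation*}
\frac{V}{u_{\bar t}}=\frac{1-a}{(1-z)^H},\quad a=\frac{d(s)+d(k)}{L(\bar t)},\quad z=\frac{s+k}{\bar t}.
\end{equation*}
Let $z_+=([s]_++[k]_+)/\bar t$ and $z_-=z_+-z$. Both $s$ and $k$ are smaller than $T/2$, so $z_+<1$. For $0\le x\le T/2$, concavity and (\ref{eq:rise}) give $d(x)\ge xL(T)/T\ge xL(\bar t)/\bar t$. For negative $x$ with $|x|=\mathcal O(\tau)$ we have $d(x)\ge\gamma|x|$. Thus $a\ge z_++\gamma z_-$. Using $1-z\ge1-z_+$ we find
\begin{equation*}
\frac{V}{u_{\bar t}}\le(1-z_+)^{1-H}-\gamma z_-\le1-(1-H)z_+-\gamma z_-.
\end{equation*}
By Lem.~\ref{lem:laplace} we have $u_{\bar t}=u+\mathcal O(1/u)$. Since $w/\bar t\sim1/u$, the outcome is harmless if $|s|>w$ or $|k|>w$.

\emph{Critical increments.} We are left with $|s|,|k|\le w$. Here $a$ and $z$ tend to zero and $V\sim u$. Write $\psi(x)=d(x)-cx$. Then
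\begin{align*}
\log\frac{V}{u_{\bar t}}&\le-a+Hz+z^2\\
&=-\frac{\psi(s)+\psi(k)}{L(\bar t)}+(s+k)\Bigl(\frac H{\bar t}-\frac c{L(\bar t)}\Bigr)+z^2.
\end{align*}
By (\ref{eq:ident}) the last two terms are $o(1)\cdot(|s|+|k|)/\tau$. Moreover $\psi(x)\ge\gamma|x|$ for $|x|\le w$. This is part of Lem.~\ref{lem:D}, and for linear bursts it follows from $\psi(x)=xb/T$ for $x\ge0$. The right hand side is therefore $-(1+o(1))(\psi(s)+\psi(k))/L(\tau)$, and it tends to zero. Consequently there is $\theta'\sim\theta$ with
\begin{equation*}
\tfrac12V^2\le\tfrac12u_{\bar t}^2-\theta'\bigl(\psi(s)+\psi(k)\bigr).
\end{equation*}
Each pair $(T,s)$ occurs with probability $\nu_T$. For fixed $s$ and varying $T$, the variable $k$ takes the value zero at most $m$ times and every other value at most once. By (\ref{eq:rates}) and Lem.~\ref{lem:rho} the critical increments contribute at most
\begin{equation}
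(1+o(1))(1-\delta)\,\frac{D'(m+D')}{D(m+D)}
\label{eq:critical}
\end{equation}
to $\EE[\rho(V)]$, where $D'=\sum_{|x|\le w}e^{-\theta'\psi(x)}$. Lem.~\ref{lem:D} gives $D'\sim D$, so $\EE[\rho(V)]\le1-\delta+o(1)$. For linear bursts we replace $\psi(x)$ by $\gamma|x|$. Then $D'=\mathcal O(1/\theta)=\mathcal O(D)$, and (\ref{eq:critical}) is below $\frac12$ if $1-\delta$ is small enough.

\emph{Downward increments in $\cA_2$.} For $s<t$ at least one of $g_+(s)$ and $g_-(t)$ is zero. So $g(s)-g(t)$ is at most $g_-(t)-g_-(s)$ or at most $g_+(s)-g_+(t)$, and both are at most $y\ell^H$. Hence $-V\le y$ always, and $\EE[\rho(-V)]=o(1)$ as for harmless outcomes.
\end{proof}

\subsection{Exact Worst-case Overflow Probability}
Let $\varepsilon^*(b)$ be the supremum of $\PP[B>b]$ over the class under consideration. It is the smallest overflow bound that is valid for the entire class.

\begin{thm}[\textbf{Worst-case Overflow Probability}]
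\label{thm:main}
Let $H\in(\frac12,1)$ and $C>\lambda>0$. For each of the three classes
\begin{equation*}
\varepsilon^*(b)\sim U/D\qquad\text{as }b\to\infty.
\end{equation*}
Explicitly, for $\cA_j$ with $j=1,2$,
\begin{equation*}
\frac{\varepsilon^*(b)}{K_H\,\varepsilon_a}\sim
\begin{cases}
\tau/u, & H<\frac23,\\[4pt]
\dfrac{\tau/u}{1+j\sum_{k\ge1}e^{-\zeta k^{2/3}}}, & H=\frac23,\\[12pt]
\dfrac{u^{2/H-1}}{j\,\Gamma(1+1/H)}, & H>\frac23,
\end{cases}
\end{equation*}
where $\zeta=9c^2/(4\sigma^2)$ if $H=\frac23$. For $\cA_+$,
\begin{equation*}
\varepsilon^*(b)\sim\sqrt{\frac{2\pi H}{1-H}}\;\frac{C}{C-\lambda}\;u\,\varepsilon_a .
\end{equation*}
\end{thm}
\begin{proof}
The upper bound is Th.~\ref{thm:upper}. For the lower bound take $m=\lceil\sqrt{wD}\,\rceil$. Since $N\to\infty$ we have $D=o(m)$ and $m=o(w)$. Choose $\nu_T$ with equality in (\ref{eq:rates}). By Lem.~\ref{lem:burst} the source belongs to the class. By (\ref{eq:plateau}) we have $B\ge b$ whenever time zero lies on a plateau. Lem.~\ref{lem:laplace} shows that $u_t^2$ varies by $o(1)$ over a plateau, so
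\begin{equation*}
\PP[B\ge b]\ge m\sum_T\nu_T\sim\frac{1-\delta}{D}\sum_{|T-\tau|\le Mw}e^{-u_T^2/2}.
\end{equation*}
Again by Lem.~\ref{lem:laplace}, the last sum divided by $U$ has a limit that tends to one as $M\to\infty$. Since $M$ and $\delta$ are arbitrary, $\varepsilon^*(b-1)\ge(1-o(1))U/D$. Replacing $b$ by $b+1$ changes $U/D$ by a factor $1+o(1)$, because $\theta\to0$. The explicit forms follow from (\ref{eq:ident}), (\ref{eq:Uasym}), (\ref{eq:D}), and Lem.~\ref{lem:D}.
\end{proof}

The threshold $H=\frac23$ has a simple origin. A term of $Z$ becomes insignificant once $Y$ has dropped by a few multiples of $1/\theta$. By Lem.~\ref{lem:cond} this takes on the order of $k$ slots, where $uk^H=1/\theta$. Thus $k$ is proportional to $b^{3-2/H}$. For $H<\frac23$ less than one slot is needed, and a source can make the events in Boole's inequality almost disjoint. For $H>\frac23$ no source can.

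Tab.~\ref{tab:exp} compares the exponents. The Gamma bound can be reduced by a factor of order $b^{2-H-\kappa}$ and by no more. Since a backlog bound is the same as an affine sample path envelope, Th.~\ref{thm:main} also gives the asymptotically best overflow profile of such envelopes. In particular, no constant multiple of $\varepsilon_a$ is a valid profile for any of the three classes.

\begin{table}
\centering
\caption{Exponent $p$ in the order $b^{p}\varepsilon_a$ at a single server.}
\label{tab:exp}
\begin{tabular}{|l|c|}\hline
quantity & $p$\\ \hline\hline
Gamma bound \cite{rf} & $2-H$\\
sum of Chernoff bounds (\ref{eq:U}) & $H$\\
worst case in $\cA_1$ and $\cA_2$ & $\min\{H,(1-H)(2-H)/H\}$\\
worst case in $\cA_+$ & $1-H$\\
continuous time fBm \cite{narayan,hp} & $(1-H)(1-2H)/H$\\ \hline
\end{tabular}
\end{table}

\subsection{A Single Extremal Source}
The source in the proof of Th.~\ref{thm:main} is tuned to $b$. This leaves open whether every fixed source obeys a better bound beyond some buffer size that depends on the source. Nesting the construction rules this out.

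\begin{cor}[\textbf{Single Extremal Source}]
\label{cor:single}
Under the assumptions of Th.~\ref{thm:main}, each of the three classes contains an ergodic source with mean rate $\lambda$ such that
\begin{equation*}
\limsup_{b\to\infty}\ \PP[B>b]\,/\,\varepsilon^*(b)=1.
\end{equation*}
\end{cor}
\begin{proof}
At stage $i\ge1$ use the bursts from the proof of Th.~\ref{thm:main} with $M=i$, $\delta=1/(i+1)$, and a level $b_i$ to be chosen. Let the frame length $\Lambda_i$ be a multiple of $\Lambda_{i-1}$, and choose the phase uniformly among those aligned with the frames of stage $i-1$. The contents of all frames are independent. Start with $G_0=0$. Let $G_i$ equal the new burst on each occupied frame of stage $i$, and let $G_i=G_{i-1}$ elsewhere. All $G_i$ vanish at the ends of their frames, so arrivals remain non-negative in the case of $\cA_+$.

Write $V_i=(G_i(\ell)-G_i(0))/\ell^H$ and assume inductively that $\sup_\ell\EE[\rho(V_{i-1})]<1$. We have $V_i=V_{i-1}$ unless $0$ or $\ell$ lies in an occupied frame of stage $i$. In that case, if they lie in different frames, then $|V_i|\le u/4$ for large $b_i$, because $G_{i-1}$ is bounded. If they lie in the same frame, the proof of Lem.~\ref{lem:burst} applies. Critical increments have $\ell\ge\tau/2$. Thus, as $b_i\to\infty$,
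\begin{equation*}
\EE[\rho(V_i)]\le\EE[\rho(V_{i-1})]+(1-\delta)\mathbf 1_{\{\ell\ge\tau/2\}}+o(1).
\end{equation*}
For $\ell\ge\tau/2$ the first term is $o(1)$, since $V_{i-1}\to0$ uniformly. Hence $\sup_\ell\EE[\rho(V_i)]<1$ for large $b_i$. For $\cA_2$ the same argument applies to $-V_i$.

Let $\pi_i$ be the probability that a frame of stage $i$ is occupied. We take $b_i\ge i$ so large that also $\pi_ib_i\le2^{-i}$, and that the probability of lying on a plateau of stage $i$, divided by $\varepsilon^*(b_i-1)$, tends to one as $i\to\infty$. Then $G_i(t)$ converges almost surely and in mean. The limit is stationary and defines a source with mean rate $\lambda$, which satisfies (\ref{eq:mgf}) by Fatou's lemma. It is ergodic, because for each $i$ the process $(G_1,\dots,G_i)$ consists of independent and identically distributed frames with a uniform phase. A burst of stage $i$ survives all later stages with probability at least $1-2^{-i}$. Therefore $\PP[B>b_i-1]/\varepsilon^*(b_i-1)\to1$.
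\end{proof}

\section{End-to-End Performance Limits}
\label{sec:e2e}
We now consider the line topology of \cite{rf}. A through flow with constant rate $r>0$ traverses $n$ servers of capacity $C$. Cross traffic $A^i$ enters at server $i$ and leaves after it. The cross traffic is jointly stationary and each $A^i$ belongs to the class under consideration. Otherwise the dependence between servers is arbitrary. In this section the spare capacity is $c=C-\lambda-r>0$, all earlier notation refers to this value, and constants may depend on $n$.

\subsection{Worst-case Backlog under Leftover Service}
Let $R^0(t)=rt$ and let $R^i(t)$ be the cumulative through departures of server $i$. In the leftover service model
\begin{equation}
R^i(t)=\inf_{s\le t}\{R^{i-1}(s)+C(t-s)-A^i(s,t)\}.
\label{eq:leftover}
\end{equation}
By iteration, the end-to-end backlog $R^0(0)-R^n(0)$ equals
\begin{equation*}
B_n=\sup_{t_0\le\dots\le t_n=0}\ \sum_{i=1}^n\bigl(X^i(t_{i-1},t_i)-c(t_i-t_{i-1})\bigr).
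\end{equation*}
Sect.~\ref{sec:priority} relates $B_n$ to actual schedulers.

\begin{thm}[\textbf{Worst-case End-to-end Backlog}]
\label{thm:e2e}
Fix $n\ge1$, $H\in(\frac12,1)$, and one of the three classes. As $b\to\infty$, the supremum of $\PP[B_n>nb]$ over all jointly stationary cross traffic from this class is
\begin{equation*}
\Theta\bigl(b^{(2-1/n)\kappa}\,\varepsilon_a(b)\bigr).
\end{equation*}
\end{thm}
\begin{proof}
We show that the order is $N^{2-1/n}\varepsilon_a$.

\emph{Lower bound.} Let $x=(\log N)/(n\theta)$. We use bursts with level $b_+=b+x$ and $m=1$ at the servers $i<n$, and bursts with level $b_-=b-(n-1)x$ and $m=\lfloor w/2\rfloor$ at server $n$. Since $x=\mathcal O(\tau u^{-2}\log u)$, passing from $b$ to $b_\pm$ moves $\tau$ by $o(w)$ and changes $w$ and $D$ by a factor $1+o(1)$. By (\ref{eq:ident}) and Taylor's formula, whose remainder is $\mathcal O(x^2u^2/b^2)=o(1)$,
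\begin{equation*}
\varepsilon_a(b_+)\sim N^{-1/n}\varepsilon_a,\qquad \varepsilon_a(b_-)\sim N^{1-1/n}\varepsilon_a .
\end{equation*}
All servers use the same frames. For each integer $T$ with $|T-\tau|\le w$, a frame holds with probability $\nu\Lambda$ a burst of rise time $T$ at every server. The origin of the burst at server $i$ lies $(i-1)T$ slots after that at server $1$. We choose
\begin{equation*}
\nu=\gamma\,\frac{N^{-1/n}\varepsilon_a}{D^2}=\gamma\,\frac{N^{1-1/n}\varepsilon_a}{Dw}.
\end{equation*}
For small $\gamma$ the first expression shows that (\ref{eq:rates}) holds with $M=2$ at the servers $i<n$, and the second shows it at server $n$. By Lem.~\ref{lem:burst} each $A^i$ belongs to the class.

Suppose that time zero lies on a plateau of server $n$. Taking the origins of the $n$ bursts as $t_0,\dots,t_{n-1}$, we obtain $B_n\ge(n-1)b_++b_-=nb$ from (\ref{eq:plateau}). This event has probability of order $w^2\nu$, that is $N^{2-1/n}\varepsilon_a$. Replacing $b$ by $b+1$ gives the strict inequality.

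\emph{Upper bound.} If $B_n>nb$, then $\sum_iY^i(t_{i-1},t_i)>0$ for some path $t_0\le\dots\le t_n=0$. Its lags $\ell_i=t_i-t_{i-1}$ are not all zero. Let $S=\sum_i\ell_i^H$. H\"older's inequality with exponents $S/\ell_i^H$ for the non-zero lags gives
\begin{equation*}
\EE\bigl[e^{\xi\sum_iX^i(t_{i-1},t_i)}\bigr]\le e^{\xi^2S^2/2}.
\end{equation*}
So a given path causes a violation with probability at most $\exp\bigl(-\frac12(\sum_iL(\ell_i)/S)^2\bigr)$. By Lem.~\ref{lem:laplace}, the paths with some lag outside the set $I$ in (\ref{eq:I}) contribute $o(\varepsilon_a)$ in total.

For the other paths we assign the violation to one server. Define
\begin{equation*}
p(s,t)=1+\frac{|t-s-\tau|}{w},\quad q_i(t)=1+\frac{|t+(n-i)\tau|}{w},
\end{equation*}
and the weights
\begin{align*}
\omega_i(s,t)&=N^{-1/n}\,p(s,t)^{2n}\,q_i(t)^{-2}\quad\text{for }i<n,\\
\omega_n(s,0)&=N^{1-1/n}\,p(s,0)^{2n}.
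\end{align*}
Along a path the triangle inequality gives $q_i(t_i)\le\prod_jp(t_{j-1},t_j)$, so the product of the $n$ weights is at least one. A violating path therefore contains an interval $(s,t)=(t_{i-1},t_i)$ with
\begin{equation}
\omega_i(s,t)\,e^{\theta Y^i(s,t)}>1.
\label{eq:blame}
\end{equation}
This interval satisfies $t-s\in I$ and $q_i(t)\le1+n\sqrt u$. There are $\mathcal O(\tau^2)$ such intervals, and on them $|\log\omega_i|=\mathcal O(\log b)$.

Fix $i<n$. Order these intervals and let $F_{s,t}$ be the event that $(s,t)$ is the first to satisfy (\ref{eq:blame}). With $y=u+1$, the events of probability below $e^{-y^2/2}$ contribute $o(\varepsilon_a)$. To count the others, let
\begin{equation*}
Z_i=\sum_{s<t}\omega_i(s,t)\,e^{\theta_{t-s}Y^i(s,t)}.
\end{equation*}
We have $\sum_tq_i(t)^{-2}=\mathcal O(w)$. Together with (\ref{eq:chernoff}) and Lem.~\ref{lem:laplace} this gives $\EE[Z_i]=\mathcal O(N^{-1/n}w^2\varepsilon_a)$.

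Consider the term of $Z_i$ for the interval $(s+k,t-k')$, where $|k|,|k'|\le w$. Its weight is at least $\gamma\,\omega_i(s,t)$. Its parameter is $\tilde\theta=\theta(1+\mathcal O(u^{-1/2}))$. Also
\begin{multline*}
Y^i(s+k,t-k')=Y^i(s,t)+c(k+k')\\-X^i(s,s+k)-X^i(t-k',t).
\end{multline*}
By (\ref{eq:blame}), Jensen's inequality, and Lem.~\ref{lem:cond}, the mean of this term conditional on $F_{s,t}$ is at least
\begin{equation*}
\gamma\,\omega_i(s,t)^{1-\tilde\theta/\theta}\,e^{-\tilde\theta(\psi_y(k)+\psi_y(k'))}.
\end{equation*}
The power of $\omega_i$ tends to one uniformly. Summing over $k$ and $k'$ with Lem.~\ref{lem:D} yields $\EE[Z_i\mid F_{s,t}]\ge\gamma D^2$. These disjoint events thus have total probability
\begin{equation*}
\mathcal O\bigl(\EE[Z_i]/D^2\bigr)=\mathcal O\bigl(N^{2-1/n}\varepsilon_a\bigr).
\end{equation*}
For $i=n$ we argue in the same way, keeping $t=0$ and $k'=0$ throughout. Now $\EE[Z_n]=\mathcal O(N^{1-1/n}w\varepsilon_a)$ and $\EE[Z_n\mid F_{s,0}]\ge\gamma D$, which gives the same order. Summing over $i$ completes the proof.
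\end{proof}

The exponent is an average over the servers. At the last server the end of the interval is fixed by the time of observation, and its start has about $N$ distinguishable positions. At every other server both ends are free, which gives $N^2$ positions. The worst-case cross traffic shifts a little backlog from the last server to the others and thereby realizes the geometric mean $N^{2-1/n}$.

\subsection{Backlog and Delay under Priority Scheduling}
\label{sec:priority}
The model (\ref{eq:leftover}) can be pessimistic if cross traffic exceeds $C$ in some slot. If the through flow takes a large enough share of the capacity, linear bursts avoid this, and Th.~\ref{thm:e2e} carries over to actual schedulers. Consider work-conserving fluid servers without propagation delay that are empty at time zero. Let $B^{net}(t)$ and $W^{net}(t)$ be the end-to-end backlog and delay of the through flow, whose data are served in the order of arrival.

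\begin{cor}[\textbf{Work-conserving Networks}]
\label{cor:priority}
Fix $n$ and $H\in(\frac12,1)$, and let $(1-H)(C-\lambda)<r<C-\lambda$. The supremum of
\begin{equation*}
\limsup_{t\to\infty}\PP[B^{net}(t)>nb]
\end{equation*}
over jointly stationary cross traffic from $\cA_+$ and work-conserving schedulers is $\Theta\bigl(b^{(2-1/n)(1-H)}\varepsilon_a(b)\bigr)$. The order is attained when cross traffic has priority. The same holds for $\PP[W^{net}(t)>v]$, where $v$ is an integer and $b=rv/n$.
\end{cor}
\begin{proof}
Let $s\le t$ be the last time at which server $i$ is empty. In $[s,t)$ it sends $C(t-s)$ data, of which at most $A^i(s,t)$ is cross traffic. Hence its departures are at least the right hand side of (\ref{eq:leftover}), and the upper bound follows from Th.~\ref{thm:e2e}.

For the lower bound use linear bursts in the proof of Th.~\ref{thm:e2e}. Lem.~\ref{lem:burst} permits this after reducing the constant in $\nu$. The cross traffic per slot is then at most $\lambda+c/H+o(1)$, which is below $C$ by the assumption on $r$. With priority it is never queued. Lindley's recursion for the through flow then gives (\ref{eq:leftover}) with the infimum over $0\le s\le t$, and for large $t$ the path used in that proof starts after time zero.

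Finally, $W^{net}(t)>v$ means that $R^n(t+v)<rt$, which is equivalent to $B^{net}(t+v)>rv$.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We determined, for large buffers and in discrete time, the best overflow bound that follows from limiting the effective bandwidth of a stationary source by that of long memory fBm. It is the sum of Chernoff bounds divided by an explicit cluster size. If negative arrivals are allowed, as they are for fBm, the cluster size tends to one exactly when $H<\frac23$. The Gamma bound of Rizk and Fidler can be improved by a factor of order $b^{2-H-\kappa}$. The remaining polynomial distance to the overflow probability of fBm can only be removed by using more information on the source.

For a fixed number of servers under the leftover service model we found the worst-case violation probability up to a constant factor. For non-negative cross traffic and $r>(1-H)(C-\lambda)$ this order is attained by priority scheduling. We have not determined the constant for $n\ge2$, its dependence on $n$, or the worst case of actual schedulers at smaller through rates.

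\section*{Appendix}
\begin{lem}[\textbf{Dominant Time Scale}]
\label{lem:laplace}
Uniformly for bounded $x=(t-\tau)/w$,
\begin{equation*}
u_t^2=u^2+H(1-H)x^2+o(1).
\end{equation*}
Fix $n$. For a non-zero vector $\ell$ of $n$ non-negative integers let $u_\ell=\sum_iL(\ell_i)/\sum_i\ell_i^H$ and $J=\max_i|\ell_i-\tau|/w$. Then for $u\ge1$
\begin{equation}
u_\ell^2\ge u^2+\gamma\,(J^{2-2H}-1).
\label{eq:tails}
\end{equation}
Consequently (\ref{eq:Uasym}) holds, and the sum of $e^{-u_\ell^2/2}$ over all $\ell$ with $J>\sqrt u$ is $o(\varepsilon_a)$.
\end{lem}
\begin{proof}
We have $u_\ell=uf(\ell/\tau)$, where
\begin{equation*}
f(z)=1+\frac{\sum_i(1-H+Hz_i-z_i^H)}{\sum_iz_i^H}.
\end{equation*}
Each summand in the numerator vanishes at $z_i=1$ together with its first derivative, and its second derivative is $H(1-H)z_i^{H-2}$. For $n=1$ Taylor's formula gives the first claim.

Let $\Delta=\max_i|z_i-1|$. On bounded sets the same observation gives $f(z)\ge1+\gamma\Delta^2$. For large $\Delta$ we have $f(z)\ge\gamma\Delta^{1-H}$. Hence $f(z)^2\ge1+\gamma\min\{\Delta^2,\Delta^{2-2H}\}$ everywhere, and inserting $\Delta=J/u$ proves (\ref{eq:tails}).

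The ratio $U/(w\varepsilon_a)$ is a Riemann sum with mesh $1/w$. By (\ref{eq:tails}) and dominated convergence it tends to $\int e^{-H(1-H)x^2/2}dx=K_H$. For $k\ge1$ there are $\mathcal O((wk)^n)$ vectors with $J\le k$. Since $u$ and $w$ are multiples of positive powers of $b$, the last claim also follows from (\ref{eq:tails}).
\end{proof}

\begin{lem}[\textbf{Cluster Size}]
\label{lem:D}
Let $\theta'\sim\theta$ and $y\sim u$. For large $b$ we have $\psi_y(k)\ge\gamma|k|$ if $|k|\le w$, and
\begin{equation*}
\sum_{|k|\le w}e^{-\theta'\psi_y(k)}\sim D.
\end{equation*}
For $\cA_j$ with $j=1,2$, the value $D$ tends to one if $H<\frac23$, is constant if $H=\frac23$, and is asymptotic to $j\,\Gamma(1+1/H)\,\tau u^{-2/H}$ if $H>\frac23$.
\end{lem}
\begin{proof}
The function $Q(\zeta)=\sum_{k\ge1}e^{-\zeta k^H}$ is continuous and decreasing, and it tends to zero as $\zeta\to\infty$. Comparison with an integral shows that $Q(\zeta)\sim\Gamma(1+1/H)\zeta^{-1/H}$ as $\zeta\to0$. Since $\zeta$ is proportional to $b^{2-3H}$, this proves the last sentence. It also shows that $1+jQ(\zeta')\sim1+jQ(\zeta)$ whenever $\zeta'\sim\zeta$.

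For $|k|\le w$, (\ref{eq:ident}) gives $c|k|\le Hu^H|k|^H$. This proves the lower bound on $\psi_y$. It also shows that $\theta'\psi_y(k)=(1+o(1))\zeta|k|^H$ uniformly wherever $d_y(k)=y|k|^H$. The terms of $Q(\zeta')$ with $k>w$ sum to at most $e^{-\zeta'w^H/2}Q(\zeta'/2)$, which is negligible because $\zeta w^H=u^{2-H}$. This settles $\cA_1$ and $\cA_2$.

In $\cA_+$ the terms with $k<0$ form a geometric sum. It is asymptotic to $1/(\theta(c+\lambda))$, since $\theta\to0$ and $\theta w\to\infty$. Its order $b^{2H-1}$ exceeds the order $1+b^{3-2/H}$ of the other terms.
\end{proof}

\begin{lem}[\textbf{Test for the Effective Bandwidth}]
\label{lem:rho}
Let
\begin{equation*}
\rho(x)=\sup_{\xi>0}\frac{e^{\xi x}-1-\xi x}{e^{\xi^2/2}-1}.
\end{equation*}
If $\EE[V]=0$ and $\EE[\rho(V)]\le1$, then $\EE[e^{\xi V}]\le e^{\xi^2/2}$ for all $\xi>0$. The function $\rho$ is increasing on $[0,\infty)$, it is $\mathcal O(x^2)$ on $(-\infty,1]$, and $\rho(x)\le(1+o(1))e^{x^2/2}$ as $x\to\infty$.
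\end{lem}
\begin{proof}
The first claim follows by taking expectations in $e^{\xi V}\le1+\xi V+\rho(V)(e^{\xi^2/2}-1)$. Monotonicity is clear.

Let $x>0$. For $\xi\le x/4$ the numerator is at most $\frac12\xi^2x^2e^{x^2/4}$ and the denominator is at least $\frac12\xi^2$. For $\xi\ge x/4$ we use $\xi x\le(\xi^2+x^2)/2$. Together,
\begin{equation*}
\rho(x)\le\max\Bigl\{x^2e^{x^2/4},\ \frac{e^{x^2/2}}{1-e^{-x^2/32}}\Bigr\},
\end{equation*}
which gives the behavior for $x\to\infty$. For $0\le x\le1$ the power series of the numerator gives $\rho(x)\le x^2\rho(1)$. For $x\le0$ the numerator is at most $\frac12\xi^2x^2$, so $\rho(x)\le x^2$.
\end{proof}

\end{document}
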